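# Kolmogorov Widths and the Oracle Complexity of Monotone Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for equilibrium problems in Hilbert spaces often assume that the diagonal gradient $g$ is completely continuous. We determine how much such compactness reduces the number of oracle calls. Consider a monotone equilibrium problem on a closed convex set of radius $R$. For $\nu\in[0,1]$, suppose that the quotients $(g(x)-g(y))/\|x-y\|^\nu$ form a bounded set with Kolmogorov widths $s_j$. We give a deterministic combined relaxation method, with exactly solved convex subproblems, which knows neither $\nu$ nor the widths and certifies a dual gap of at most $\varepsilon$ after
$$O\Big(1+\sum_{j\ge1}\ln_+\frac{s_jR^{1+\nu}}{\varepsilon\, j^{(1+\nu)/2}}\Big)$$
evaluations of $g$. Among deterministic methods with a local oracle, this bound is optimal up to absolute constants for $\nu=0$ and every sequence of widths. For $\nu>0$, it has the optimal order under polynomial decay, stretched exponential decay, and finite rank. In particular, widths of order $j^{-\alpha}$ give the complexity $\varepsilon^{-2/(1+\nu+2\alpha)}$. Under polynomial decay, we also obtain the optimal orders for primal accuracy when $\nu=1$, and for convex minimization.

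**Key Words.** Monotone equilibrium problems, combined relaxation methods, complete continuity, Kolmogorov widths, oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed, and convex, and $f:\Omega\times\Omega\to\mathbb R$ vanishes on the diagonal. The equilibrium problem (EP) asks for $x^*\in\Omega$ with
$$f(x^*,y)\ge0,\qquad\forall y\in\Omega.\tag{1}$$
Minimization problems, saddle-point problems, and variational inequalities (VIs) all have this form; see Ref. 1. We consider monotone bifunctions which are convex in $y$ but need not be concave in $x$. In the differentiable case, the diagonal gradient is $g(x)=f'_y(x,y)|_{y=x}$.

Konnov (Ref. 2) solved such problems in $\mathbb R^n$ by a combined relaxation (CR) method, and Zeng and Yao (Ref. 3) extended it to Hilbert spaces. In outline, one iteration runs as follows.

**CR Scheme.**

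- Step 1. Auxiliary Procedure. Solve a VI formed from $g(y_k)$ and a strongly monotone mapping $A_k$. Use a line search to obtain a hyperplane separating $y_k$ from the solutions.
- Step 2. Main Iteration. Obtain $y_{k+1}$ from a relaxed projection onto this hyperplane, followed by a projection onto $\Omega$.

The weak convergence theorem of Ref. 3 uses the assumption, labeled (A6) there, that $g$ maps weakly convergent sequences to norm convergent ones. For bounded $\Omega$, this makes $g(\Omega)$ compact. The assumption serves only to pass to a limit. For linear equations, however, compactness is known to speed up Krylov methods, which discover the important directions by themselves (Ref. 10). We ask whether the same is possible for nonlinear monotone problems, and how large the gain can be.

Two classical kinds of estimates are available. If $g$ is Hölder continuous with exponent $\nu$, then extragradient-type methods need $O(\varepsilon^{-2/(1+\nu)})$ evaluations; see Refs. 4–5, and Ref. 6 for recent developments. In dimension $d$, cutting-plane methods need $O(d\ln(1/\varepsilon))$ evaluations; see Refs. 7–9. Neither estimate reflects a gradual decay of the importance of directions. Improved bounds have been obtained from Lipschitz continuity of the Jacobian or Hessian (Refs. 11–12), and from higher-order oracles (Ref. 13). Ref. 12, which adapts to the decay of Hessian eigenvalues in minimization, is the closest in aim. For a set of subgradients prescribed in advance, the complexity of minimization has been related to the fat-shattering dimension (Ref. 14).

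In this paper, we measure compactness by the Kolmogorov widths $s_j$ of the Hölder difference quotients of $g$. For bounded $\Omega$, we construct one CR method which adapts to all exponents $\nu$ and all sequences of widths (Theorem 3.1). No derivative of $g$ is needed. We also prove lower bounds for all deterministic methods with a local oracle (Theorem 4.1). With $\kappa=LR^{1+\nu}/\varepsilon$ large, the optimal number of calls needed for a dual gap $\varepsilon$ on a ball of radius $R$ has the following order.

| Widths | Number of calls |
|---|---|
| arbitrary, $\nu=0$ | $1+\sum_j\ln_+\big(s_jR/(\varepsilon\sqrt j)\big)$ |
| $s_j=Lj^{-\alpha}$ | $\kappa^{2/(1+\nu+2\alpha)}$ |
| $s_j=L\exp(-j^\alpha)$ | $(\ln\kappa)^{1+1/\alpha}$ |
| $s_j=L$ for $j\le d$, then $0$ | $d\ln\big(\kappa d^{-(1+\nu)/2}\big)$ |

The first row covers every problem on a bounded set which satisfies (A6). Both classical estimates are special cases. For $\alpha>0$, the second row improves by a power of $\varepsilon$ on the extragradient bound. It also improves by a power on the roughly $\varepsilon^{-1/\alpha}$ calls that result from truncating the space and applying a cutting-plane method. To our knowledge, these rates are new for nonlinear problems of this generality.

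We count oracle calls only, and the convex subproblems of the method are solved exactly. For $\nu>0$ and irregular widths, a logarithmic gap remains between our upper and lower bounds.

Several ingredients are borrowed. The separating vector is that of Tseng (Ref. 16), and the metric update is a space dilation in the sense of Shor (Ref. 17). The main iteration is a dimension-free form of the method of inscribed ellipsoids (Ref. 8), with volume replaced by a Gaussian relative entropy, as in confidence-weighted learning (Ref. 18). Determinant estimates like Lemma 2.2 occur in Refs. 19–20. The lower bound starts from the resisting oracle of Ref. 7, which we smooth by a nonpotential construction.

## 2. Preliminary Considerations

We begin with the quantities in which the results are stated. We write $\ln_+t=\ln\max\{1,t\}$, and $b\otimes b$ for the operator $u\mapsto\langle b,u\rangle b$.

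**Definition 2.1.** The Kolmogorov widths of a bounded set $K\subset H$ are
$$s_j(K)=\inf_{\dim V<j}\ \sup_{a\in K}\operatorname{dist}(a,V),\qquad j=1,2,\dots,$$
where $V$ runs over linear subspaces.

Thus, $s_1(K)=\sup_{a\in K}\|a\|$, and $K$ is relatively compact if and only if $s_j(K)\to0$.

Unless stated otherwise, we assume the following.

- (H1) $\Omega$ lies in a known ball of radius $R$, whose center we take as the origin.
- (H2) For all $x,y\in\Omega$, we have $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$; the function $f(x,\cdot)$ is convex; and $g:\Omega\to H$ satisfies $f(x,y)\ge\langle g(x),y-x\rangle$.

The accuracy of $x\in\Omega$ is measured by the dual gap
$$\operatorname{Gap}(x)=\sup_{u\in\Omega}f(u,x)\ge0.$$
For differentiable $f$, it vanishes exactly at the solutions of (1); see Proposition 2.2 of Ref. 3. For $\nu\in[0,1]$, put
$$K_\nu(g)=\Big\{\frac{g(x)-g(y)}{\|x-y\|^\nu}:\ x,y\in\Omega,\ x\ne y\Big\}.$$
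Given $\nu$ and a nonincreasing sequence of finite numbers $s_j\ge0$, define
$$t_j(\varepsilon)=\ln_+\frac{s_jR^{1+\nu}}{\varepsilon\,j^{(1+\nu)/2}},\qquad D(\varepsilon)=\sum_{j\ge1}t_j(\varepsilon).\tag{2}$$
Only finitely many terms are nonzero.

**Lemma 2.1.**

- (i) For every integer $q\ge1$, we have $D(\varepsilon/q)\le q^2(\ln q+2D(\varepsilon))$.
- (ii) For $X>0$, we have $\sum_{j\ge1}\ln_+(X/j)\le X$.

**Proof.** If $j<q^2$, then $t_j(\varepsilon/q)\le\ln q+t_1(\varepsilon)$. If $j\ge q^2$, then $t_j(\varepsilon/q)\le t_i(\varepsilon)$ for $i=\lfloor j/q^2\rfloor$, and each $i$ arises $q^2$ times. This proves (i). The sum in (ii) is at most $\int_0^X\ln(X/t)\,dt=X$. □

Our method stops with an accuracy certificate in the sense of Ref. 9.

**Proposition 2.1.** Suppose that $z_1,\dots,z_k\in\Omega$ satisfy
$$\max_{u\in\Omega}\ \min_{i}\ \langle g(z_i),z_i-u\rangle\le\varepsilon.\tag{3}$$
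Then there are convex weights $\lambda_i$, determined by $\Omega$ and the pairs $(z_i,g(z_i))$, such that $\operatorname{Gap}(\sum_i\lambda_iz_i)\le\varepsilon$.

**Proof.** The minimax theorem gives weights with $\sum_i\lambda_i\langle g(z_i),z_i-u\rangle\le\varepsilon$ for all $u\in\Omega$. By (H2),
$$f\Big(u,\sum_i\lambda_iz_i\Big)\le\sum_i\lambda_if(u,z_i)\le-\sum_i\lambda_if(z_i,u)\le\sum_i\lambda_i\langle g(z_i),z_i-u\rangle\le\varepsilon.\qquad\square$$

Next, we define a center for polyhedra in $H$. Fix $\sigma>0$. By an *ellipsoid* we mean a set
$$E(y,\Sigma)=\{y+\Sigma^{1/2}u:\|u\|\le1\},$$
where $\Sigma$ is self-adjoint and positive definite and $\Sigma-\sigma^2I$ has finite rank. Its support function is $v\mapsto\langle v,y\rangle+\langle\Sigma v,v\rangle^{1/2}$. Its *cost* is
$$\psi(y,\Sigma)=\sigma^{-2}\|y\|^2+\operatorname{tr}(\sigma^{-2}\Sigma-I)-\ln\det(\sigma^{-2}\Sigma)\ge0.$$

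Let $P$ be an intersection of finitely many closed half-spaces which contains an ellipsoid. Denote by $\Psi(P)$ the infimum of the costs of the ellipsoids in $P$.

This infimum can be computed in the span $F$ of the normals of the half-spaces. Indeed, replace $y$ by its projection onto $F$. Replace $\Sigma$ by its compression to $F$, extended by $\sigma^2I$ on $F^\perp$. The support function on $F$ is unchanged. The cost does not increase, by Fischer's determinant inequality and the inequality $\operatorname{tr}(X-I)\ge\ln\det X$.

On $F$, in the variables $(y,\Sigma^{1/2})$, the constraints are convex and the cost is strictly convex with compact sublevel sets. Hence, there is a unique minimizer of this form. We call its point $y$ the *center* of $P$. For $P=H$, the center is $0$ and $\Psi(H)=0$.

**Proposition 2.2.** Let $y$ be the center of $P$, let $v\ne0$, and suppose that
$$P'=P\cap\{u:\langle v,u-y\rangle\le0\}$$
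contains an ellipsoid. Then $\Psi(P')\ge\Psi(P)+1/9$.

**Proof.** By scaling, assume that $\sigma=1$. We work in the finite-dimensional span of all the normals, including $v$. Let $(y,\Sigma)$ and $(y',\Sigma')$ be the two minimizers. Put
$$B=\Sigma^{1/2},\qquad w=B^{-1}(y'-y),\qquad U=(B^{-1}\Sigma'B^{-1})^{1/2}.$$
In the coordinates $\xi\mapsto y+B\xi$, the minimizing ellipsoids become $E(0,I)$ and $E(w,U^2)$. The cost of $E(c,X)$ becomes
$$\|y+Bc\|^2+\operatorname{tr}(BXB)-\ln\det X+C_0,$$
with a constant $C_0$. Therefore, the mean $M=(\Psi(P)+\Psi(P'))/2$ equals
$$M=\|y+Bw/2\|^2+\tfrac14\|Bw\|^2+\operatorname{tr}\big(B\tfrac{I+U^2}{2}B\big)-\ln\det U+C_0.\tag{4}$$

We claim that the convex hull of the two ellipsoids contains both
$$E_1=E\big(w/2,\ (I+U)^2/4\big),\qquad E_2=E\big(w/2,\ U+w\otimes w/8\big).$$
The set $E_1$ lies in their Minkowski average. For $E_2$, fix a vector $a$ and put $\omega=\langle a,w\rangle$ and $h=\|Ua\|-\|a\|$. The support function of the convex hull at $a$ is
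$$\max\{\|a\|,\ \omega+\|Ua\|\}=\tfrac12\omega+\tfrac12\big(\|a\|+\|Ua\|+|\omega+h|\big).$$
Since $(\omega+h)^2\ge\omega^2/2-h^2$, the square of the last term is at least
$$\tfrac14\big[(\|a\|+\|Ua\|)^2+\omega^2/2-h^2\big]=\|a\|\,\|Ua\|+\omega^2/8\ge\langle Ua,a\rangle+\omega^2/8.$$
This proves the claim. Thus, $E_1$ and $E_2$ lie in $P$, and their costs are at least $\Psi(P)$.

Let $\lambda$ be the least eigenvalue of $U$. Both $(I+U)^2/4$ and $U$ are dominated by $(I+U^2)/2$. Comparing the costs of $E_1$ and $E_2$ with (4), we obtain
$$M-\Psi(P)\ge\ln\frac{(1+\lambda)^2}{4\lambda},\qquad M-\Psi(P)\ge\ln\Big(1+\frac{\langle U^{-1}w,w\rangle}{8}\Big).$$
The new half-space has $y$ on its boundary, so $0$ is not interior to $E(w,U^2)$. Hence, $\|U^{-1}w\|\ge1$, which gives $\langle U^{-1}w,w\rangle\ge\lambda$. Use the first estimate if $\lambda\le1/2$ and the second otherwise. In both cases,
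$$\Psi(P')-\Psi(P)\ge2\ln(17/16)>1/9.\qquad\square$$

The last lemma of this section connects determinants with widths.

**Lemma 2.2.** Let $K\subset H$ be bounded, let $\theta>0$, and let $\sigma=R/\sqrt n$. Suppose that $b_i=\theta_ia_i$, with $a_i\in K$ and $0\le\theta_i\le\theta$ for $i=1,\dots,n$, and that
$$\det\Big(I+\sigma^2\sum_{i=1}^nb_i\otimes b_i\Big)\ge2^n.$$
Then
$$n\le9\sum_{j=1}^n\ln_+\frac{2\theta R\,s_j(K)}{\sqrt j}.$$

**Proof.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sigma^2\sum_ib_i\otimes b_i$, with $\mu_i=0$ for $i>n$. If $\dim V<j$, then Ky Fan's maximum principle gives
$$j\mu_{2j-1}\le\sum_{i\ge j}\mu_i\le\sigma^2\sum_{i=1}^n\operatorname{dist}(b_i,V)^2.$$
Put $X_j=2\theta Rs_j(K)/\sqrt j$. Taking the infimum over $V$, we get
$$1+\mu_{2j}\le1+\mu_{2j-1}\le1+X_j^2/4\le\tfrac54\max\{1,X_j\}^2.$$
Multiplying the first $n$ factors $1+\mu_i$ yields
$$n\ln2\le n\ln(5/4)+4\sum_{j\le n}\ln_+X_j.$$
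Finally, $4/\ln(8/5)<9$. □

## 3. Combined Relaxation Method with Space Dilation and Its Complexity

For a positive definite operator $A$, write $\|u\|_A=\langle Au,u\rangle^{1/2}$. The method below keeps the two levels of the CR scheme. When the auxiliary procedure fails to give a good hyperplane, it changes the metric in one direction instead of shortening the step. The main iteration moves to the center of the half-spaces found so far.

**Algorithm 3.1.** The data are $\Omega$, $R$, and $\varepsilon>0$. Start with $n:=1$.

- Step 0. Initialization of a Run. Set $\sigma:=R/\sqrt n$, $A:=\sigma^{-2}I$, $P:=H$, and $y:=0$. Empty the list of recorded pairs.

- Step 1. Auxiliary Procedure.

  - Step 1a. Let $x$ minimize $\|\cdot-y\|_A$ over $\Omega$. Let $z\in\Omega$ solve the VI
  $$\langle(3/\varepsilon)g(x)+A(z-y),\,u-z\rangle\ge0,\qquad\forall u\in\Omega.\tag{5}$$
  Set $e:=(3/\varepsilon)(g(z)-g(x))$ and $r:=\|z-y\|_A$.

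  - Step 1b. Record $(z,g(z))$. If the recorded pairs satisfy (3), stop and return the point given by Proposition 2.1.

  - Step 1c. If $\|e\|_{A^{-1}}\le(1+r)/2$, go to Step 2. Otherwise, perform the dilation
  $$b:=e/\|e\|_{A^{-1}},\qquad A:=A+b\otimes b.$$
  If this is the $n$th dilation of the run, double $n$ and go to Step 0. If not, go to Step 1.

- Step 2. Main Iteration. Set $v:=A(y-z)+e$ and
$$P:=P\cap\{u:\langle v,u-y\rangle\le0\}.$$
Replace $y$ by the center of $P$ and go to Step 1.

**Remark 3.1.** Problem (5) is a projection onto $\Omega$ in the norm $\|\cdot\|_A$, so it has a unique solution. It is the auxiliary VI of Ref. 3 with a linear auxiliary mapping, except that $y$ may be infeasible. Each pass through Step 1 evaluates $g$ at two points of $\Omega$. All other operations are convex problems which involve no oracle calls.

Since $\|b\|_{A^{-1}}=1$ before the update, each dilation doubles the determinant. After $m$ dilations in a run, we therefore have
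$$A\succeq\sigma^{-2}I,\qquad\det(\sigma^2A)=2^m.\tag{6}$$

We show first that every run is short, whatever vectors the oracle returns.

**Lemma 3.1.** The center in Step 2 is always defined. A run with parameter $n$ passes through Step 1 at most $17n$ times.

**Proof.** Consider one execution of Step 2. By (5),
$$(3/\varepsilon)\langle g(z),z-u\rangle\le\langle v,z-u\rangle,\qquad\forall u\in\Omega.$$
The test in Step 1c gives
$$\langle v,y-z\rangle\ge(r^2-r)/2,\qquad\|v\|_{A^{-1}}\le(1+3r)/2.$$
Hence,
$$\|v\|_{A^{-1}}-\langle v,y-z\rangle\le(1+4r-r^2)/2\le5/2.$$
Combining these inequalities, we get
$$\langle v,u-y\rangle+\|v\|_{A^{-1}}\le\tfrac52-(3/\varepsilon)\langle g(z),z-u\rangle,\qquad\forall u\in\Omega.\tag{7}$$

Whenever Step 2 is reached, the test (3) has just failed. Thus, some $u\in\Omega$ satisfies $\langle g(z_i),z_i-u\rangle>\varepsilon$ for all recorded pairs. For this $u$, the right side of (7) is negative for every cut made in the run, including the present one. In particular, $v\ne0$.

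The operator $A$ only increases during a run. Hence, the left side of each of these inequalities remains negative when its operator is replaced by the current $A$. This means that $E(u,A^{-1})$ lies in the updated polyhedron, so its center is defined. By (6),
$$\Psi(P)\le\psi(u,A^{-1})\le R^2/\sigma^2+n\ln2=(1+\ln2)n.$$
By Proposition 2.2, the number of cuts is at most $9(1+\ln2)n<16n$, hence at most $16n-1$. Apart from these, there are at most $n$ dilations and one stopping pass. □

We can now prove the main estimate.

**Theorem 3.1.** Let (H1)–(H2) hold. Let $\nu\in[0,1]$ be any exponent for which $K_\nu(g)$ is bounded, and define $D$ by (2) with $s_j=s_j(K_\nu(g))$. Then Algorithm 3.1 returns $\hat x\in\Omega$ with $\operatorname{Gap}(\hat x)\le\varepsilon$ after at most
$$68+1224\,D(\varepsilon/12)\le C\,(1+D(\varepsilon))$$
evaluations of $g$, where $C$ is an absolute constant.

**Proof.** Consider a dilation. Since $z\in\Omega$ and $x$ is the projection of $y$ in the norm $\|\cdot\|_A$, we have
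$$\|z-x\|_A\le r,\qquad\|z-x\|\le\sigma r.\tag{8}$$
Moreover, $e=(3/\varepsilon)\|z-x\|^\nu a$ for some $a\in K_\nu(g)$, and
$$\|e\|_{A^{-1}}>(1+r)/2\ge r^\nu/2.$$
Hence, $b$ is a nonnegative multiple of $a$, with coefficient at most $\theta=6\sigma^\nu/\varepsilon$.

Suppose that the run with parameter $n$ is abandoned. Then it made $n$ dilations. By (6) and Lemma 2.2,
$$n\le9\sum_{j=1}^n\ln_+\frac{12\,s_jR^{1+\nu}}{\varepsilon\,n^{\nu/2}\sqrt j}\le9D(\varepsilon/12).$$
The algorithm therefore stops in a run whose parameter satisfies $n_*\le\max\{1,18D(\varepsilon/12)\}$.

The parameters of all runs sum to less than $2n_*$. By Lemma 3.1, at most $68n_*$ evaluations are made. Proposition 2.1 gives the accuracy, and Lemma 2.1(i) gives the second form of the bound. □

**Remark 3.2.** Let $H=L^2((0,1)^d)$, and suppose that $g$ is $\nu$-Hölder from $\Omega$ into the Sobolev space $W^{p,2}((0,1)^d)$. Then $s_j=O(j^{-p/d})$. For example, if $g$ is Lipschitz and gains two derivatives in the plane, Theorem 3.1 gives $O(\varepsilon^{-1/2})$ evaluations in place of $O(\varepsilon^{-1})$.

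## 4. Lower Bounds

In this section, $H$ is infinite-dimensional and $\Omega$ is the ball of radius $R$. We allow a stronger oracle than Algorithm 3.1 uses. A *local call* at $x$ returns the germs at $x$ of $g$ and of all the functions $f(\cdot,y)$. It includes the values and partial gradients used in Refs. 2–3.

The *complexity* of a class of problems is the least worst-case number of local calls with which a deterministic method guarantees $\operatorname{Gap}\le\varepsilon$. The method may know the class.

We construct the hard operators first in $\mathbb R^k$, writing $u^i$ for the coordinates of $u$.

**Lemma 4.1.** Let $\delta>0$, let $m_1,\dots,m_k$ be positive integers, and put $N=\sum_im_i$. Consider a deterministic procedure which receives the germs of an operator at fewer than $N$ adaptively chosen points and then returns $\hat u\in\mathbb R^k$. There exist a monotone $C^\infty$ operator $G:\mathbb R^k\to\mathbb R^k$ and a point $z$ such that:

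- (i) $G$ takes values in the unit ball of $\ell_1^k$ and is $(3/\delta)$-Lipschitz in the Euclidean norm;
- (ii) $|z^i|\le16^{m_i}\delta$ for all $i$;
- (iii) the output of the procedure on $G$ satisfies $\langle G(z),\hat u-z\rangle\ge6\delta$.

**Proof.** Adding dummy calls, we may assume that the queries are $u_1,\dots,u_{N-1}$. Put $u_N=\hat u$.

*The affine pieces.* For each coordinate, keep three numbers, initially
$$c_i=0,\qquad\beta_i=1,\qquad\rho_i=12\cdot16^{m_i-1}\delta.$$
Put $\Theta_i(u)=\beta_i(|u^i-c_i|+\rho_i/2)$. Call $i$ active while it has been used fewer than $m_i$ times.

Given $u_t$, use an active $i$ which maximizes $\Theta_i(u_t)$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma(u_t^i-c_i)\ge0$, and define
$$\ell_t(u)=\beta_i\big(\varsigma(u^i-c_i)+\rho_i/2\big).$$
Then replace $(c_i,\beta_i,\rho_i)$ by $(c_i-\varsigma\rho_i,\ \beta_i/4,\ \rho_i/4)$.

Before this update, $\ell_t\le\Theta_i$, with equality at $u_t$. The update decreases $\Theta_i$ pointwise, because
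$$\tfrac14\big(|u^i-c_i|+9\rho_i/8\big)\le|u^i-c_i|+\rho_i/2.$$
Consequently, whatever the later queries are,
$$\ell_j(u_t)\le\ell_t(u_t),\qquad j>t.\tag{9}$$
Note also that $\beta_i\rho_i\ge12\delta$ at every use of $i$.

*The operator.* Put $\tau=\delta/(2N)$. For $q$ in the unit simplex of $\mathbb R^t$, define the scores
$$\Phi_l(q,u)=\ell_l(u)-\tau l+\delta\sum_{j>l}q_j,\qquad l=1,\dots,t.$$
Let $q(u)$ be a point of the simplex supported on the indices of maximal score. Such a point solves a continuous VI on a compact convex set, so it exists. Put
$$G_t(u)=\sum_{l\le t}q_l(u)\nabla\ell_l.$$

Take such points for $u$ and $u'$, and let $h$ be their difference. Since $\sum_lh_l=0$, we have $\sum_{l<j}h_lh_j=-\|h\|^2/2$. Adding the two VIs therefore gives
$$\langle G_t(u)-G_t(u'),u-u'\rangle\ge(\delta/2)\|h\|^2.\tag{10}$$
Thus, $q(u)$ is unique and $G_t$ is monotone. The slopes attached to one coordinate have absolute values $1,1/4,1/16,\dots$, so the Cauchy–Schwarz inequality gives
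$$\|G_t(u)-G_t(u')\|^2\le(16/15)\|h\|^2.$$
Together with (10), this shows that $G_t$ satisfies (i).

Let $\chi$ be a smooth probability density supported in the ball of radius $\tau/4$. Answer the $t$th query with the germ of $G_t*\chi$ at $u_t$. At the end, put $G=G_N*\chi$. This operator is smooth and monotone and satisfies (i).

*Consistency of the answers.* Let $\|u-u_t\|\le\tau/2$. The pieces are $1$-Lipschitz, so (9) gives
$$\ell_j(u)-\tau j\le\ell_t(u)-\tau t,\qquad j>t.$$
Extend the solution for the first $t$ pieces by zeros. Its first $t$ scores are unchanged, and no later score exceeds the $t$th. Hence, it is the solution for all $N$ pieces. Thus, $G_N=G_t$ on this ball, and $G=G_t*\chi$ near $u_t$.

*The point $z$.* Let $z$ be the final vector $(c_i)$, except that the move made at step $N$ is halved. Summing a geometric series gives (ii). By construction, $\ell_N(z)=0$ and $\ell_N(u_N)\ge6\delta$.

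Suppose that step $t<N$ used the numbers $\beta$ and $\rho$. The later moves of the same coordinate total at most $\rho/3$. Therefore,
$$\ell_t(z)\le\beta(-\rho+\rho/3+\rho/2)\le-2\delta.$$
Let $\|u-z\|\le\tau/4$, and let $q$ be the last vertex of the simplex. Then
$$\Phi_t(q,u)\le-\delta+\tau/4<-\delta/2-\tau/4\le\Phi_N(q,u),\qquad t<N.$$
Hence, $G_N=\nabla\ell_N$ on this ball, and $G(z)=\nabla\ell_N$. It follows that
$$\langle G(z),\hat u-z\rangle=\ell_N(u_N)-\ell_N(z)\ge6\delta.\qquad\square$$

**Theorem 4.1.** Let $s=(s_j)$ be a nonincreasing sequence of nonnegative numbers. Let $N_\nu(s,\varepsilon)$ be the complexity of the class of problems which satisfy (H2) and $s_j(K_\nu(g))\le s_j$ for all $j$. Then:

- (i) For every $\nu\in[0,1]$, we have $N_\nu(s,\varepsilon)\ge\frac16\max_kk\,t_k(256\varepsilon)$.
- (ii) For $\nu=0$, we have $N_0(s,\varepsilon)\ge\frac13D(32\varepsilon)$.
- (iii) Let $K$ be any bounded, convex, centrally symmetric set. The class defined by (H2) and $K_0(g)\subset K$ has complexity at least $\frac16\max_kk\,t_k(48\varepsilon)$, where (2) is formed with $\nu=0$ and $s_j=s_j(K)$.

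All three bounds hold already for $C^\infty$ bifunctions whose diagonal gradients are weak-to-strong continuous.

**Proof.** We use problems of the form
$$f(x,y)=\langle g(x),y-x\rangle,\qquad g(x)=\gamma\,T^*G(Tx),$$
where $\gamma>0$, the map $T:H\to\mathbb R^k$ is bounded and linear, and $G$ comes from Lemma 4.1. They satisfy (H2) and have the stated regularity. A local call at $x$ is determined by the germ of $G$ at $Tx$.

Suppose that $T\Omega$ contains the box in Lemma 4.1(ii). Testing the gap at a preimage of $z$, we see that fewer than $\sum_im_i$ calls leave
$$\operatorname{Gap}\ge6\gamma\delta\tag{11}$$
on some such problem. In each part, we may assume that the claimed bound is positive; this makes the integers $m_i$ below positive. Let $(e_i)$ be an orthonormal sequence.

(i) Fix $k$, and put $\zeta=s_k(R/\sqrt k)^{1+\nu}/\varepsilon$. Choose
$$Tx=(\langle e_i,x\rangle)_{i\le k},\quad m_i=m=\lfloor\log_{256}\zeta\rfloor,\quad\delta=16^{-m}R/\sqrt k,\quad\gamma=s_k\delta^\nu/3.$$
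Then $T\Omega$ contains the box. By Lemma 4.1(i),
$$\|G(u)-G(u')\|\le\min\{2,\ 3\|u-u'\|/\delta\}\le3(\|u-u'\|/\delta)^\nu.$$
Thus, $K_\nu(g)$ lies in a $k$-dimensional ball of radius $s_k$, and the problem belongs to the class. The right side of (11) equals $2s_k\delta^{1+\nu}\ge2\cdot256^{-m}\zeta\varepsilon>\varepsilon$. Hence, at least $km\ge k\,t_k(256\varepsilon)/6$ calls are needed.

(ii) Let $k$ be the last index with $t_k(32\varepsilon)>0$. Choose
$$Tx=(s_i\langle e_i,x\rangle)_{i\le k},\quad m_i=\Big\lfloor\log_{16}\frac{s_iR}{\varepsilon\sqrt k}\Big\rfloor,\quad\delta=\varepsilon,\quad\gamma=1/2.$$
Again, $T\Omega$ contains the box, and (11) exceeds $\varepsilon$. The set $K_0(g)$ lies in the convex hull of the vectors $\pm s_ie_i$, whose $j$th width is at most $s_j$. Since $\sum_{i\le k}\ln(i/k)\ge-k$, we have
$$(\ln16)\sum_im_i\ge\sum_{i\le k}\Big[t_i(32\varepsilon)+\ln2+\tfrac12\ln(i/k)\Big]\ge D(32\varepsilon).$$

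(iii) We use a selection argument of Bourgain and Tzafriri (Ref. 21). Fix $k$ with $s_k>0$. Choose $a_1,\dots,a_k\in K$ spanning a parallelepiped of at least half the supremal volume. Replacing one vector at a time shows that each $a_i$ has distance at least $s_k/2$ from the span of the others. The biorthogonal vectors $a_i^*$ in their span therefore satisfy $\|a_i^*\|\le2/s_k$.

The mean of $\|\sum_i\pm a_i^*\|^2$ over all choices of signs is at most $4k/s_k^2$. Hence, more than $2^{k-1}$ choices give a norm of at most $3\sqrt k/s_k$.

By the Sauer–Shelah lemma (Ref. 22), any family of more than $2^{k-1}$ sign vectors realizes all sign patterns on some index set $J$ with $|J|\ge k/2$. Put $Tx=(\langle a_i,x\rangle)_{i\in J}$. Then $T\Omega$ contains all vertices of the cube of half-side $Rs_k/(3\sqrt k)$, and hence the cube itself. Choose
$$m_i=\Big\lfloor\log_{16}\frac{Rs_k}{3\varepsilon\sqrt k}\Big\rfloor\ge\frac{t_k(48\varepsilon)}3,\qquad\delta=\varepsilon,\qquad\gamma=1/2.$$
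The values of $g$ lie in $K/2$, so $K_0(g)\subset K$. Now (11) gives the assertion. □

**Corollary 4.1.** Put $\kappa=LR^{1+\nu}/\varepsilon$. Algorithm 3.1 attains each of the orders in (i)–(iv).

- (i) For every sequence $s$, we have $1+N_0(s,\varepsilon)\asymp1+D(\varepsilon)$, with absolute constants.
- (ii) If $s_j=Lj^{-\alpha}$ with $\alpha\ge0$, then $N_\nu(s,\varepsilon)\asymp\kappa^{2/(1+\nu+2\alpha)}$ as $\kappa\to\infty$.
- (iii) If $s_j=L\exp(-j^\alpha)$ with $\alpha>0$, then $N_\nu(s,\varepsilon)\asymp(\ln\kappa)^{1+1/\alpha}$ as $\kappa\to\infty$.
- (iv) If $s_j=L$ for $j\le d$ and $s_j=0$ otherwise, then $N_\nu(s,\varepsilon)\asymp d\ln(\kappa d^{-(1+\nu)/2})$, provided that the argument of the logarithm exceeds $256^2$.
- (v) The class in Theorem 4.1(iii) has complexity $o(\varepsilon^{-2})$ if and only if $K$ is relatively compact.

The constants in (ii) and (iii) depend only on $\alpha$, and those in (iv) are absolute.

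**Proof.** Part (i) follows from Theorem 3.1, Theorem 4.1(ii), and Lemma 2.1(i). For (ii)–(iv), we bound $D$ and choose $k$ in Theorem 4.1(i).

In (ii), put $\beta=\alpha+(1+\nu)/2$. Lemma 2.1(ii) gives $D(\varepsilon)\le\beta\kappa^{1/\beta}$. Take $k=\lfloor(\kappa/256)^{1/\beta}/2\rfloor$.

In (iii), each $t_j(\varepsilon)$ is at most $\ln\kappa$ and vanishes for $j>(\ln\kappa)^{1/\alpha}$. Take $k=\lfloor(\frac12\ln\kappa)^{1/\alpha}\rfloor$.

In (iv), we have $D(\varepsilon)\le d\,t_d(\varepsilon)+d$. Take $k=d$.

For (v), suppose that $s_J(K)\le\eta$. Then
$$D(\varepsilon)\le J\ln_+(s_1R/\varepsilon)+\tfrac12(\eta R/\varepsilon)^2.$$
If $K$ is relatively compact, then $\eta$ can be arbitrarily small. Otherwise, the widths are bounded away from zero, and Theorem 4.1(iii) gives a lower bound of order $\varepsilon^{-2}$. □

**Remark 4.1.** For $\nu>0$ and arbitrary widths, our two bounds are the $\ell_1$ norm and the weak $\ell_1$ norm of $(t_j)$, up to constant changes of $\varepsilon$. These norms differ by a factor of at most $1+\ln k$, where $k$ is the number of nonzero terms. We do not close this gap.

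## 5. Primal Accuracy and Convex Minimization

When $f(\cdot,y)$ is not concave, the certificate (3) need not make the averaged point satisfy (1) to the same accuracy. For $\nu=1$, we obtain this stronger conclusion at the same order of cost under polynomial decay. We use recursive regularization, an idea due to Allen-Zhu (Ref. 23). In this section, implied constants depend only on $\alpha$.

**Theorem 5.1.** Let (H2) hold on a closed convex set $\Omega$, possibly unbounded. Suppose that $s_j(K_1(g))\le Lj^{-\alpha}$ for all $j$, where $\alpha\ge0$. Suppose also that (1) has a solution within a known distance $R$ of a given $x_0\in\Omega$. There is a deterministic method, independent of $L$ and $\alpha$, which finds $p\in\Omega$ with
$$f(p,y)\ge-(\varepsilon/R)\|y-p\|,\qquad\forall y\in\Omega,\tag{12}$$
after $O\big(1+(LR^2/\varepsilon)^{1/(1+\alpha)}\big)$ evaluations of $g$. In infinite dimensions, this order is optimal among deterministic methods with a local oracle.

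**Proof.** By (H2), $g$ is monotone. The given solution $u_0$ satisfies
$$\langle g(y),u_0-y\rangle\le f(y,u_0)\le0,\qquad\forall y\in\Omega.$$
Since $g$ is $L$-Lipschitz, $u_0$ solves the VI for $g$.

Put $\mu=\varepsilon/(11R^2)$, $\mu_m=2^m\mu$, $r_m=4^{-m}R$, and $g_0=g$. For $m\ge1$, define
$$g_m(x)=g_{m-1}(x)+\mu_m(x-x_{m-1}),$$
and let $u_m$ solve the VI for $g_m$ on $\Omega$. We construct points $x_m\in\Omega$ with $\|x_m-u_m\|\le r_m$.

Adding the VIs for $u_m$ and $u_{m-1}$ gives $\langle u_m-x_{m-1},u_{m-1}-u_m\rangle\ge0$. Hence,
$$\|u_m-x_{m-1}\|\le\|u_{m-1}-x_{m-1}\|\le r_{m-1}.$$
Apply Algorithm 3.1 to the bifunction $\langle g_m(x),y-x\rangle$ on $\Omega\cap B(x_{m-1},r_{m-1})$, with accuracy $\mu_mr_{m-1}^2/64$. Call the output $x_m$. Testing its gap at $(x_m+u_m)/2$ and using strong monotonicity, we get
$$\mu_m\|x_m-u_m\|^2/4\le\mu_mr_{m-1}^2/64.$$
Thus, $\|x_m-u_m\|\le r_m$.

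The widths of $K_1(g_m)$ are at most $Lj^{-\alpha}+2\mu_m$. For this application, the terms in (2) are therefore at most
$$\ln_+\frac{128L}{\mu_mj^{1+\alpha}}+\ln_+\frac{256}{j}.$$
By Theorem 3.1, stage $m$ costs $O(1+(L/\mu_m)^{1/(1+\alpha)})$ evaluations.

After each stage, with $\pi_\Omega$ denoting the projection onto $\Omega$, compute
$$p=\pi_\Omega\big(x_m-g_m(x_m)/\mu_m\big),\qquad w=\mu_m(x_m-p)-g_m(x_m)+g(p).$$
Stop if $\|w\|\le\varepsilon/R$. The vector $w-g(p)$ is normal to $\Omega$ at $p$. Hence, $f(p,y)\ge\langle w,y-p\rangle$ for all $y\in\Omega$, which gives (12).

It remains to show that the test is passed once $\mu_m\ge L$. In that case, the map $x\mapsto\pi_\Omega(x-g_m(x)/\mu_m)$ is $4$-Lipschitz and fixes $u_m$. Thus, $\|p-x_m\|\le5r_m$. Moreover, $\|x_m-x_{i-1}\|\le\frac43r_{i-1}$ for $i\le m$. Therefore,
$$\|w\|\le10\mu_mr_m+\tfrac43\sum_{i\le m}\mu_ir_{i-1}\le(5+16/3)\mu R<\varepsilon/R.$$
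Summing the costs of the stages proves the upper bound.

On the ball of radius $R$, inequality (12) implies $\operatorname{Gap}(p)\le2\varepsilon$. Optimality follows from Corollary 4.1(ii). □

Finally, let $f(x,y)=\phi(y)-\phi(x)$, where $\phi$ is convex and continuous and $g$ is a selection of its subgradients. Here, the gain from compactness can be combined with acceleration. We evaluate $g$ at convex combinations with the best known point, as in the accelerated methods of Refs. 24–25, which cover the case $\alpha=0$.

**Theorem 5.2.** Let (H1) hold, let $\alpha\ge0$, and assume one of the following conditions:

- (a) for some $\nu\in[0,1]$, we have $s_j(K_\nu(g))\le Lj^{-\alpha}$ for all $j$;
- (b) $\nu=1$, $\phi(x)=h(Tx)$, and $g=\nabla\phi$, where $h$ is convex with $1$-Lipschitz gradient on a Hilbert space and $T$ is a compact linear operator whose $j$th singular value is at most $(Lj^{-\alpha})^{1/2}$.

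There is one deterministic method, which knows only $\Omega$, $R$, and $\varepsilon$, that finds an $\varepsilon$-minimizer of $\phi$ on $\Omega$ after
$$O\Big(1+(LR^{1+\nu}/\varepsilon)^{2/(1+3\nu+2\alpha)}\Big)\tag{13}$$
evaluations of $(\phi,g)$. In infinite dimensions, this order is optimal for both classes among deterministic methods with a local oracle for $\phi$.

**Proof.** Let $\phi^*$ be the minimal value. We describe first one stage. It takes $\bar x\in\Omega$ with $\phi(\bar x)-\phi^*\le4\varepsilon$ and reduces this bound to $2\varepsilon$.

Run Algorithm 3.1 with two changes. First, in the run with parameter $n$, replace $g(\cdot)$ by $g(\bar x+(\cdot-\bar x)/n)$, using the current $\bar x$. Second, after Step 1a, put $w=\bar x+(z-\bar x)/n$. If $\phi(w)\le\phi(\bar x)-\varepsilon/n$, set $\bar x:=w$ and repeat Step 1a without recording anything. This happens at most $4n$ times in a run. Lemma 3.1 applies to the remaining passes, since its proof uses no property of $g$.

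For each recorded pair $(z,g(w))$, we have $z-w=(n-1)(w-\bar x)$. By convexity, for all $u\in\Omega$,
$$\langle g(w),z-u\rangle\ge\phi(w)-\phi(u)+(n-1)(\phi(w)-\phi(\bar x))>\phi(\bar x)-\phi(u)-\varepsilon.$$
The value $\phi(\bar x)$ never increases. Taking $u$ to be a minimizer, we see that $\phi(\bar x)-\phi^*\le2\varepsilon$ when the stopping test is passed.

Now consider a dilation, and put $w'=\bar x+(x-\bar x)/n$, so that $w-w'=(z-x)/n$. In case (a), the argument of Theorem 3.1 applies with $\theta=6(\sigma/n)^\nu/\varepsilon$. An abandoned run therefore satisfies
$$n\le9\sum_j\ln_+\frac{12LR^{1+\nu}}{\varepsilon\,j^{\alpha+(1+3\nu)/2}}.$$

In case (b), we have $g(w)-g(w')=T^*\xi$, where $\xi=\nabla h(Tw)-\nabla h(Tw')$. The cocoercivity of $\nabla h$, inequality (8), and $r<2\|e\|_{A^{-1}}$ give
$$\|\xi\|^2\le\frac{\varepsilon}{3n}\langle e,z-x\rangle\le\frac{2\varepsilon}{3n}\|e\|_{A^{-1}}^2.$$
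Apply Lemma 2.2 with $\theta=(6/(n\varepsilon))^{1/2}$ and with $K$ the image of the unit ball under $T^*$. The widths of $K$ are the singular values of $T$. An abandoned run therefore satisfies
$$n\le\frac92\sum_j\ln_+\frac{24LR^2}{\varepsilon\,j^{2+\alpha}}.$$
In both cases, Lemma 2.1(ii) shows that the stage has the cost (13).

To start, take $x_0\in\Omega$ and let $\bar x$ minimize $\langle g(x_0),\cdot\rangle$ on $\Omega$. Then
$$\phi(\bar x)-\phi^*\le\Delta:=2R\|g(\bar x)-g(x_0)\|\le4LR^{1+\nu}.$$
Run stages with the accuracy parameters $\Delta/4,\Delta/8,\dots$ until the error bound is at most $\varepsilon$. Their costs are bounded by a geometric series, whose sum is (13).

For the lower bound, we use the following known result (Refs. 7 and 15). Consider convex functions on $\mathbb R^k$ whose gradients are $\nu$-Hölder with constant $M$; for $\nu=0$, their subgradients differ by at most $M$. On the Euclidean ball of radius $R$, every deterministic method making fewer than $k$ local calls has worst-case error at least $cMR^{1+\nu}k^{-(1+3\nu)/2}$, where $c>0$ is absolute.

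Take $M=Lk^{-\alpha}$, and compose these functions with the projection onto $k$ orthonormal coordinates of $H$. The resulting functions satisfy (a). When $\nu=1$, they also satisfy (b), with $T$ equal to $\sqrt M$ times this projection. This gives the order in (13). □

## References

1. BLUM, E., and OETTLI, W., *From Optimization and Variational Inequalities to Equilibrium Problems*, Mathematics Student, Vol. 63, pp. 123–145, 1994.
2. KONNOV, I. V., *Combined Relaxation Method for Monotone Equilibrium Problems*, Journal of Optimization Theory and Applications, Vol. 111, pp. 327–340, 2001.
3. ZENG, L. C., and YAO, J. C., *Modified Combined Relaxation Method for General Monotone Equilibrium Problems in Hilbert Spaces*, Journal of Optimization Theory and Applications, Vol. 131, pp. 469–483, 2006.
4. NEMIROVSKI, A., *Prox-Method with Rate of Convergence O(1/t) for Variational Inequalities with Lipschitz Continuous Monotone Operators and Smooth Convex-Concave Saddle Point Problems*, SIAM Journal on Optimization, Vol. 15, pp. 229–251, 2004.
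5. STONYAKIN, F., GASNIKOV, A., DVURECHENSKY, P., TITOV, A., and ALKOUSA, M., *Generalized Mirror Prox Algorithm for Monotone Variational Inequalities: Universality and Inexact Oracle*, Journal of Optimization Theory and Applications, Vol. 194, pp. 988–1013, 2022.
6. RUDOMANOV, M., FOMIN, I., GASNIKOV, A. V., and STONYAKIN, F. S., *Descending Everest, Part III: Oracle Complexity of Monotone Variational Inequalities with $(L_0,L_1)$-Lipschitz Operators*, arXiv:2611.20296, 2026.
7. NEMIROVSKY, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY, 1983.
8. TARASOV, S. P., KHACHIYAN, L. G., and ERLIKH, I. I., *The Method of Inscribed Ellipsoids*, Soviet Mathematics Doklady, Vol. 37, pp. 226–230, 1988.
9. NEMIROVSKI, A., ONN, S., and ROTHBLUM, U. G., *Accuracy Certificates for Computational Problems with Convex Structure*, Mathematics of Operations Research, Vol. 35, pp. 52–78, 2010.
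10. WINTHER, R., *Some Superlinear Convergence Results for the Conjugate Gradient Method*, SIAM Journal on Numerical Analysis, Vol. 17, pp. 14–17, 1980.
11. JIANG, R., and MOKHTARI, A., *Online Learning Guided Quasi-Newton Methods with Global Non-Asymptotic Convergence*, arXiv:2410.02626, 2024.
12. LIU, Y., ZHAO, H., XU, Y., YUE, P., and FANG, C., *Accelerated Gradient Algorithms with Adaptive Subspace Search for Instance-Faster Optimization*, arXiv:2312.03218, 2023.
13. ZHANG, H., WU, W., ZHANG, C., FANG, C., LI, H., and LIN, Z., *Matching Higher-Order Oracle Complexity for Smooth Monotone Variational Inequalities*, arXiv:2609.13462, 2026.
14. SREBRO, N., and SRIDHARAN, K., *On Convex Optimization, Fat Shattering and Learning*, Manuscript, 2012.
15. GUZMÁN, C., and NEMIROVSKI, A., *On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization*, Journal of Complexity, Vol. 31, pp. 1–14, 2015.
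16. TSENG, P., *A Modified Forward-Backward Splitting Method for Maximal Monotone Mappings*, SIAM Journal on Control and Optimization, Vol. 38, pp. 431–446, 2000.
17. SHOR, N. Z., *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, Germany, 1985.
18. CRAMMER, K., DREDZE, M., and PEREIRA, F., *Exact Convex Confidence-Weighted Learning*, Advances in Neural Information Processing Systems, Vol. 21, 2008.
19. CESA-BIANCHI, N., CONCONI, A., and GENTILE, C., *A Second-Order Perceptron Algorithm*, SIAM Journal on Computing, Vol. 34, pp. 640–668, 2005.
20. DEVORE, R., PETROVA, G., and WOJTASZCZYK, P., *Greedy Algorithms for Reduced Bases in Banach Spaces*, Constructive Approximation, Vol. 37, pp. 455–466, 2013.
21. BOURGAIN, J., and TZAFRIRI, L., *Invertibility of "Large" Submatrices with Applications to the Geometry of Banach Spaces and Harmonic Analysis*, Israel Journal of Mathematics, Vol. 57, pp. 137–224, 1987.
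22. SAUER, N., *On the Density of Families of Sets*, Journal of Combinatorial Theory, Series A, Vol. 13, pp. 145–147, 1972.
23. ALLEN-ZHU, Z., *How to Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD*, Advances in Neural Information Processing Systems, Vol. 31, 2018.
24. LAN, G., *Bundle-Level Type Methods Uniformly Optimal for Smooth and Nonsmooth Convex Optimization*, Mathematical Programming, Vol. 149, pp. 1–45, 2015.
25. NESTEROV, Y., *Universal Gradient Methods for Convex Optimization Problems*, Mathematical Programming, Vol. 152, pp. 381–404, 2015.
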